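\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{\mathbb B}
\newcommand{\Cs}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Solv}{\mathcal S}
\newcommand{\TS}{\widetilde{\mathcal S}}
\newcommand{\nullv}{\mathbf 0}
\newcommand{\Av}{\operatorname{Ave}_\pi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\inte}{int}
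\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\graph}{graph}

\title[A Smoothness Threshold for Robust Cone Constraints]
{A Sharp Smoothness Threshold for Multifunctions Defined Implicitly by Robust Cone Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
This paper studies the set-valued inclusions $f(p,x)(\Omega)\subseteq C$ that express
robust cone constraints. Here $C$ is a closed convex cone, other than the whole space,
in a Banach space, and $\Omega\subset\R^m$ is compact with upper box dimension $d>0$.
The data are continuously differentiable in $(p,x)$, as mappings into the space of
$\Cs^s$ functions of the uncertain element. An exponent $\theta(C)$ is attached to
the cone, and $s=d\,\theta(C)$ is shown to be the threshold for an implicit
multifunction theorem.

Above the threshold, a Robinson-type condition that does not involve $\inte C$
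characterizes Aubin continuity with respect to the parameter and a constant
right-hand side. It also yields exact derivative formulae. Below the threshold, a generic
$\Cs^s$ perturbation, however small, makes every system with smoother data infeasible.
The same happens at the threshold if $\Omega$ has interior points and either $s$ is not
an integer or the space is superreflexive. In a Hilbert space, all generating cones
with empty interior have the same threshold, $s=d/2$.
\end{abstract}

\maketitle

\section{Introduction and problem statement}

An implicit function theorem deduces the solvability and stability of a problem from
a property of its linearization. For a smooth constraint $f(p,x)\in C$ in Banach
spaces such a theorem is due to Robinson \cite{Robi76}, and it holds for every closed
convex cone $C$. In robust optimization \cite{BenNem98} the data also depend on an
uncertain element $\omega\in\Omega$, and one decision $x$ has to be feasible for all
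$\omega$. The constraint then becomes the set-valued inclusion
$$
  F(p,x)=\{f(p,x)(\omega)\ |\ \omega\in\Omega\}\subseteq C, \leqno({\rm SVI}_p)
$$
with solution mapping $\Solv(p)=\{x\ |\ F(p,x)\subseteq C\}$.

Error bounds for set-valued inclusions were obtained in \cite{Cast99,Uder19}, and
semicontinuity properties of $\Solv$ in \cite{Uder20a}. More recent contributions
treat convex value functions \cite{Uder24} and finite-dimensional split feasibility
problems \cite{Uder25}. The starting point of the present paper is Uderzo's
implicit multifunction theorem \cite{Uder20b}. It establishes the Aubin continuity
of $\Solv$ for general, possibly nonsmooth, set-valued mappings $F$. Its main
hypothesis is that prederivatives $H$ of $F(p,\cdot)$ satisfy
\begin{equation}\label{eq:old}
  H(u)+\delta\B\subseteq C\quad\text{for some unit vector $u$},
\end{equation}
with a uniform $\delta>0$, where $\B$ is the unit ball. This forces
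$\inte C\ne\varnothing$. It thus excludes the positive cones of $L^2(0,1)$ and
$H^1_0(0,1)$, and the cone of positive Hilbert--Schmidt operators on $\ell^2$.
The concluding section of \cite{Uder20b} asks for a substitute for \eqref{eq:old}
that avoids the interior of $C$. It also asks for a description of the coderivative
of $\Solv$ through the problem data.

It is shown here that, for smooth data, the existence of such a substitute is decided
by three numbers. These are the dimension $d$ of $\Omega$, the order $s$ of
smoothness of the data in $\omega$, and an exponent $\theta(C)$. The exponent is
defined by the growth $n^{\theta(C)+o(1)}$ of the length of the translation needed, in the
worst case, to move $n$ points of $\B$ into $C$. For $C$ different from the whole space and
$d>0$, the results are as follows.
\begin{itemize}
\item If $s>d\,\theta(C)$, it is enough that the linearized inclusion remain solvable
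under small \emph{constant} perturbations. This condition is necessary and sufficient
for Aubin continuity with respect to $p$ and to such perturbations. It also gives exact
formulae for the graphical derivative and the Fr\'echet coderivative of $\Solv$
(Theorems \ref{thm:ift} and \ref{thm:der}).
\item If $s<d\,\theta(C)$, then for a generic $g$ of class $\Cs^s$ and all $t\ne0$,
adding $tg$ to \emph{any} system whose data have smoothness greater than $s$ leaves it with
no solution. No constraint qualification can protect such a system. The same
holds for $s=d\,\theta(C)$, provided that $\inte\Omega\ne\varnothing$ and either
$s\notin\N$ or the space is superreflexive (Theorem \ref{thm:loss}).
\item In a Hilbert space, $\theta(C)=1/2$ for every generating cone with empty
interior. For such a cone and $\Omega=[0,1]^d$, the implicit multifunction theorem
therefore holds exactly when $s>d/2$ (Corollary \ref{cor:main}). For $\Cs^1$ data it
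is true with one uncertain parameter and false with two.
\end{itemize}

Several ingredients have a history. Viewing infinitely many constraints as one
constraint in a function space is standard in semi-infinite programming
\cite{BonSha00}. The constants behind $\theta(C)$, and their duals, belong to the
theory of directed ordered spaces \cite{Asim69,Mess15}. Wickstead \cite{Wick75}
characterized the ordered Banach spaces in which \emph{all} compact sets are order
bounded (see also \cite{Mess16}). Extracting an exponent from a submultiplicative
sequence is familiar from the theory of type and cotype \cite{MauPis76}. The positive
result uses Kolmogorov's chaining. Indeed, in $L^r$ order boundedness is sample
boundedness of a random field, and the role of the value $d/r$ for that question is
classical (see \cite{Tala90}). The main contribution here is the converse, which
shows that one exponent gives the exact threshold for an arbitrary cone, with no
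lattice structure available. To the author's knowledge, neither this fact nor the
resulting dichotomy for robust constraints has appeared before.

Section \ref{Sect:2} introduces the exponent, computes it in the main cases and
recalls the variational tools needed. Section \ref{Sect:3} deals with data above the
threshold, and Section \ref{Sect:4} with data at or below it. Section \ref{Sect:5}
lists the cases that are not covered.

\section{Preliminaries}\label{Sect:2}

\subsection{The exponent of a cone}

Throughout the paper $\Pb$, $\X$ and $\Y$ are real Banach spaces, $\B$ is the closed
unit ball of $\Y$, and $C\ne\Y$ is a closed convex cone in $\Y$, not necessarily
pointed. Its dual cone is $C^+=\{y^*\in\Y^*\ |\ \langle y^*,y\rangle\ge0,\ \forall y\in C\}$.
The cone is \emph{generating} if $C-C=\Y$. For a nonempty set $E\subseteq\Y$ define
$$
  \rho(E)=\inf\{\|e\|\ |\ E+e\subseteq C\}\in[0,+\infty].
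$$
This is the distance from the origin to the Pontryagin difference of $C$ and $E$.
It will replace the merit function $\exc(E,C)=\sup_{y\in E}\dist(y,C)$ of \cite{Uder20b}.

\begin{remark}\label{rem:rho}
(i) One has $\rho(tE)=t\rho(E)$ for $t>0$, and $\rho(E)\le\rho(E')$ if
$E\subseteq\conv E'$.

(ii) If every point of $E$ is a finite or convergent sum $\sum_jy_j$ with $y_j\in E_j$,
then $\rho(E)\le\sum_j\rho(E_j)$. Indeed, if $E_j+e_j\subseteq C$ and
$\sum_j\|e_j\|<\infty$, then $E+\sum_je_j\subseteq C$.

(iii) If $\rho(E)<\infty$, $y_1,\dots,y_n\in E$ and $y_1^*,\dots,y_n^*\in C^+$, then
$$
  -\sum_i\langle y_i^*,y_i\rangle\le\rho(E)\Big\|\sum_iy_i^*\Big\|.
$$
This follows by adding the inequalities $\langle y_i^*,y_i+e\rangle\ge0$.

(iv) One always has $\exc(E,C)\le\rho(E)$. If $e_0+\B\subseteq C$, then also
$\rho(E)\le\|e_0\|\exc(E,C)$. So the two merit functions are equivalent when
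$\inte C\ne\varnothing$.
\end{remark}

\begin{definition}[Exponent of a cone]
For $n\ge1$ let
$$
  \gamma(n)=\sup\{\rho(\{y_1,\dots,y_n\})\ |\ y_1,\dots,y_n\in\B\}.
$$
The \emph{exponent} of $C$ is
$$
  \theta=\theta(C)=\inf_{n\ge2}\frac{\log\gamma(n)}{\log n}.
$$
\end{definition}

\begin{lemma}\label{lem:gamma}
The following assertions hold.

(t) For every $n\ge1$,
\begin{equation}\label{eq:dual}
  \gamma(n)=\sup\Big\{\sum_{i=1}^n\|y_i^*\|\ \Big|\ y_i^*\in C^+,\
  \Big\|\sum_{i=1}^ny_i^*\Big\|\le1\Big\}.
\end{equation}

(tt) If $C$ is not generating, then $\gamma(2)=\theta=+\infty$.

(ttt) If $C$ is generating, then $\theta\in[0,1]$, and for each $\theta'>\theta$ there
is $c>0$ with
\begin{equation}\label{eq:power}
  n^\theta\le\gamma(n)\le c\,n^{\theta'},\quad\forall n\ge1.
\end{equation}
In particular, $\theta$ does not change under an equivalent renorming of $\Y$.
\end{lemma}

\begin{proof}
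(t) Call $\gamma^*$ the supremum in \eqref{eq:dual}. Remark \ref{rem:rho}(iii) gives
$\gamma^*\le\gamma(n)$. For the converse assume $\gamma^*<\infty$, and consider the
convex set
$$
  D=C^n+\{(e,\dots,e)\ |\ \|e\|\le\gamma^*\}\subseteq\Y^n.
$$
If some $(y_i)\in\B^n$ were outside the closure of $D$, separation would give
$y_i^*\in C^+$ with $\sum_i\langle y_i^*,y_i\rangle<-\gamma^*\|\sum_iy_i^*\|$. This
contradicts the definition of $\gamma^*$. Hence $\B^n\subseteq D+\epsilon\B^n$ for
every $\epsilon\in(0,1)$. By iteration, each element of $\B^n$ has the form
$\sum_{j\ge0}\epsilon^jz_j$ with $z_j\in D$. Remark \ref{rem:rho}(ii) now gives
$\gamma(n)\le\gamma^*/(1-\epsilon)$.

(tt) If $y\notin C-C$, then $\rho(\{\nullv,y\})=+\infty$.

(ttt) By the Klee--And\^o theorem (see \cite{Ando62} and \cite[Theorem 1.3]{Mess16}),
there is $M$ such that every $y\in\Y$ equals $y^+-y^-$, with $y^\pm\in C$ and
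$\|y^-\|\le M\|y\|$. The translation $e=\sum_iy_i^-$ shows that $\gamma(n)\le Mn$.
Since $C^+\ne\{\nullv\}$, formula \eqref{eq:dual} gives $\gamma(n)\ge\gamma(1)=1$. Thus
$\theta\in[0,1]$, and the lower bound in \eqref{eq:power} holds by definition.

Splitting $nn'$ functionals in \eqref{eq:dual} into $n'$ groups of $n$, one gets
$\gamma(nn')\le\gamma(n)\gamma(n')$. Choose $b\ge2$ with $\gamma(b)\le b^{\theta'}$.
If $b^{l-1}<n\le b^l$, then $\gamma(n)\le b^{l\theta'}\le(bn)^{\theta'}$. Finally, a
renorming changes $\gamma(n)$ by a factor bounded above and below independently of $n$.
\end{proof}

\begin{proposition}[Values of the exponent]\label{pro:values}
The following assertions hold.

(t) If $\inte C\ne\varnothing$, then $\theta=0$.

(tt) If $C$ is the positive cone of an infinite-dimensional space $L^r$, with
$1\le r<\infty$, then $\theta=1/r$.

(ttt) If $\Y$ is a Hilbert space, $C$ is generating and $\inte C=\varnothing$, then
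$\theta=1/2$.
\end{proposition}

\begin{proof}
(t) By Remark \ref{rem:rho}(iv), $\gamma$ is bounded.

(tt) For $y_1,\dots,y_n\in\B$, the function $e=\max\{0,-y_1,\dots,-y_n\}$ is the
shortest admissible translation, and $\|e\|^r\le n$. Equality holds for nonpositive
unit vectors with disjoint supports. So $\gamma(n)=n^{1/r}$.

(ttt) Identify $\Y^*$ with $\Y$. Let $y_i^*\in C^+$ satisfy $\|\sum_iy_i^*\|\le1$.
Grouping the terms according to their sign and using \eqref{eq:dual}, one finds
$\|\sum_i\pm y_i^*\|\le\gamma(2)$ for every choice of signs. Averaging the squares gives
$\sum_i\|y_i^*\|^2\le\gamma(2)^2$. Hence $\gamma(n)\le\gamma(2)\sqrt n$.

Now fix $\epsilon>0$. For each $e\in\Y$ there is a unit vector $y^*\in C^+$ with
$\langle y^*,e\rangle\le\epsilon$, since otherwise $e+\epsilon\B\subseteq C$ by the bipolar
theorem. So one can choose unit vectors $y_i^*\in C^+$ successively, with
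$\langle y_i^*,y_1^*+\dots+y_{i-1}^*\rangle\le\epsilon$. Then
$\|\sum_{i=1}^ny_i^*\|^2\le n(1+2\epsilon)$. Letting $\epsilon\downarrow0$ and using
\eqref{eq:dual}, one obtains $\gamma(n)\ge\sqrt n$.
\end{proof}

\subsection{Smooth data and tools of variational analysis}

From now on $\Omega\subset\R^m$ is compact. Let $N(\delta)$ be the largest cardinality of
a $\delta$-separated subset of $\Omega$, that is, of a subset whose points are at
mutual distance at least $\delta$. The upper box dimension
$$
  d=\limsup_{\delta\downarrow0}\frac{\log N(\delta)}{\log(1/\delta)}
$$
is assumed to be positive. One has $d\le m$, with equality if $\inte\Omega\ne\varnothing$.
Fix a smooth compactly supported function $\chi$ on $\R^m$ that equals $1$ near $\Omega$.

Let $s=k+\alpha>0$, with $k$ an integer and $\alpha\in[0,1)$. The Banach space $\Cs^s$
consists of the $k$ times continuously differentiable mappings $g:\R^m\to\Y$ for which
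$$
  \|g\|_s=\max\Big\{\max_{|\beta|\le k}\sup_\omega\|\partial^\beta g(\omega)\|,\
  \max_{|\beta|=k}\sup_{\omega\ne\omega'}
  \frac{\|\partial^\beta g(\omega)-\partial^\beta g(\omega')\|}{|\omega-\omega'|^\alpha}\Big\}
$$
is finite. The second term is omitted if $\alpha=0$. The closed unit ball of $\Cs^s$ is
$\B_s$. Vectors of $\Y$ are identified, isometrically, with constant mappings. The set
$$
  \K=\{g\in\Cs^s\ |\ g(\Omega)\subseteq C\}
$$
is a closed convex cone. The letter $c$ denotes positive constants that may change
from line to line.

\begin{definition}
A problem $({\rm SVI}_p)$ with reference point $(\bar p,\bar x)\in\graph\Solv$ is
\emph{of class $\Cs^s$} if $f:\Pb\times\X\to\Cs^s$ is continuously Fr\'echet
differentiable near $(\bar p,\bar x)$. In this case set
$$
  \bar f=f(\bar p,\bar x),\qquad A={\rm D}_xf(\bar p,\bar x),\qquad
  B={\rm D}_pf(\bar p,\bar x).
$$
The problem is \emph{regular} if there is $\delta>0$ such that
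\begin{equation}\label{eq:R}
  \forall y\in\delta\B\quad\exists u\in\X:\qquad(\bar f+Au)(\Omega)+y\subseteq C.
\end{equation}
\end{definition}

\begin{remark}
For the fan $H(u)=(Au)(\Omega)$, condition \eqref{eq:old} implies \eqref{eq:R}. The
essential difference is that in \eqref{eq:R} the direction $u$ may depend on $y$, so
that interior points are not needed. For instance, suppose that $\X=\Y$, that $C$ is
generating and that, for some $\epsilon>0$, one has $(Au)(\omega)-\epsilon u\in C$ for
all $u\in C$ and $\omega\in\Omega$. Then \eqref{eq:R} holds with $u=y^-/\epsilon$, where
$y=y^+-y^-$ and $y^\pm\in C$.
\end{remark}

A multifunction $\Phi:\Pb\rightrightarrows\X$ is \emph{Aubin continuous} at
$(\bar p,\bar x)\in\graph\Phi$ if, for some $\kappa$, one has
$\dist(x,\Phi(p_1))\le\kappa\|p_1-p_2\|$ for all $p_1,p_2$ near $\bar p$ and all
$x\in\Phi(p_2)$ near $\bar x$. The graph of its \emph{graphical derivative}
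${\rm D}\Phi(\bar p,\bar x)$ is the contingent cone
${\rm T}(\graph\Phi;(\bar p,\bar x))$. It is \emph{protodifferentiable} there if
$\dist((\bar p,\bar x)+tw,\graph\Phi)=o(t)$ as $t\downarrow0$, for every $w$ in that
cone. Its \emph{Fr\'echet coderivative} $\widehat{\rm D}^*\Phi(\bar p,\bar x)(x^*)$ is
the set of all $p^*$ such that $(p^*,-x^*)$ is a Fr\'echet normal to $\graph\Phi$ at
$(\bar p,\bar x)$.

Two classical results will be used. In both, $T$ is a closed convex cone in a Banach
space $\mathbb E$.

\emph{Robinson's theorem} (\cite{Robi76}, \cite[Theorem 2.87]{BonSha00}). Let
$\varphi:\Pb\times\X\to\mathbb E$ be continuously differentiable near $(\bar p,\bar x)$.
Suppose that $\varphi(\bar p,\bar x)\in T$ and
$\nullv\in\inte[\varphi(\bar p,\bar x)+{\rm D}_x\varphi(\bar p,\bar x)\X-T]$. Then there
is $\kappa$ such that, for all $(p,x)$ near $(\bar p,\bar x)$,
$$
  \dist(x,\{z\ |\ \varphi(p,z)\in T\})\le\kappa\dist(\varphi(p,x),T).
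$$

\emph{Farkas' lemma} (the multiplier rule of \cite{ZowKur79} for linear data). Let
$\Lambda:\mathbb W\to\mathbb E$ be a bounded linear operator on a Banach space, with
$\Lambda\mathbb W-T=\mathbb E$. Then $(\Lambda^{-1}T)^+=\Lambda^*T^+$.

\section{Lipschitzian behaviour and first-order analysis above the threshold}\label{Sect:3}

The first step is to show that a smooth enough perturbation can be absorbed by a
constant one of comparable size.

\begin{proposition}\label{pro:chain}
Suppose that one of the following conditions holds:

(i) $s>d\theta$;

(ii) $C$ is generating and $s=m$.

\noindent Then there is $K>0$ such that
\begin{equation}\label{eq:OB}
  \rho(g(\Omega))\le K\|g\|_s,\quad\forall g\in\Cs^s.
\end{equation}
\end{proposition}

\begin{proof}
Let $\|g\|_s\le1$.

(i) Choose $d'>d$ and $\theta'>\theta$ with $d'\theta'<s$. For $j\ge0$, partition
$\R^m$ into half-open dyadic cubes of side $2^{-j}$. The number $n_j$ of those meeting
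$\Omega$ is at most $c2^{jd'}$. On each cube let $T_j$ be the Taylor polynomial of $g$
of degree $k$ at the centre, and put $T_{-1}=\nullv$. Taylor's formula gives
$\sup\|g-T_j\|\le c2^{-js}$. Hence $g=\sum_{j\ge0}(T_j-T_{j-1})$.

On a cube of side $2^{-j}$, the difference $T_j-T_{j-1}$ is a polynomial bounded by
$c2^{-js}$. In the rescaled variable $z\in[0,1)^m$, write it as
$\sum_{|\beta|\le k}z^\beta a_\beta$. Composing with unit functionals and using the
equivalence of norms on real polynomials of degree at most $k$, one gets
$\|a_\beta\|\le c2^{-js}$. If $b_0$ is the number of indices $\beta$, the values of the
polynomial on the cube lie in $\conv\{\pm b_0a_\beta\ |\ |\beta|\le k\}$. Therefore
Remark \ref{rem:rho}(i) and \eqref{eq:power} yield
$$
  \rho((T_j-T_{j-1})(\Omega))\le c2^{-js}\gamma(2b_0n_j)\le c2^{-j(s-d'\theta')}.
$$
Summing over $j$ by Remark \ref{rem:rho}(ii) proves \eqref{eq:OB}.

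(ii) The mapping $h=\partial_1\cdots\partial_m(\chi g)$ is Bochner integrable, with
$\int\|h\|\le c$. Successive approximation by simple functions gives
$h=\sum_i\mathbf 1_{E_i}y_i$ in $L^1(\R^m;\Y)$, with $\sum_i|E_i|\,\|y_i\|\le c$. Here
$|E_i|$ is the Lebesgue measure of $E_i$. For $\omega\in\Omega$, with $\le$ understood
componentwise,
$$
  g(\omega)=\int_{\{\xi\le\omega\}}h(\xi)\,d\xi=\sum_i|E_i\cap\{\xi\le\omega\}|\,y_i.
$$
The $i$-th term lies in $\conv\{\nullv,|E_i|y_i\}$. So
$\rho(g(\Omega))\le\gamma(2)\sum_i|E_i|\,\|y_i\|\le c\gamma(2)$.
\end{proof}

Under \eqref{eq:OB}, the sublinear function $g\mapsto\rho(g(\Omega))$ is Lipschitz on
$\Cs^s$ with rate $K$, and it vanishes on $\K$. Consequently,
\begin{equation}\label{eq:equiv}
  \dist(g,\K)\le\rho(g(\Omega))\le K\dist(g,\K),\quad\forall g\in\Cs^s.
\end{equation}
To include constant perturbations among the parameters, define
$$
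  \TS(p,y)=\{x\in\X\ |\ F(p,x)+y\subseteq C\},\qquad(p,y)\in\Pb\times\Y.
$$

\begin{theorem}[Implicit multifunction theorem]\label{thm:ift}
Suppose that $s>d\theta$ or, more generally, that \eqref{eq:OB} holds. For a problem of
class $\Cs^s$, the following assertions are equivalent:

(a) the problem is regular;

(b) there is $\kappa>0$ such that, for all $(p,y,x)$ near $(\bar p,\nullv,\bar x)$,
\begin{equation}\label{eq:erbo}
  \dist(x,\TS(p,y))\le\kappa\,\rho(F(p,x)+y);
\end{equation}

(c) $\TS$ is Aubin continuous at $((\bar p,\nullv),\bar x)$;

(d) $\dist(\bar x,\TS(\bar p,y))=O(\|y\|)$ as $y\to\nullv$.

\noindent In particular, for a regular problem $\Solv$ is Aubin continuous at
$(\bar p,\bar x)$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $\|g\|_s<\delta/K$. By \eqref{eq:OB} there is $e\in\delta\B$
with $e-g\in\K$. By \eqref{eq:R} there is $u$ with $\bar f+Au-e\in\K$. Adding these
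gives $\bar f+Au-g\in\K$. Thus
\begin{equation}\label{eq:RCQ}
  \nullv\in\inte[\bar f+A\X-\K]\quad\text{in }\Cs^s.
\end{equation}
Apply Robinson's theorem to $f(p,x)+y$, with parameter $(p,y)$, and use the first
inequality in \eqref{eq:equiv}.

(b)$\Rightarrow$(c). If $x\in\TS(p_2,y_2)$, then \eqref{eq:equiv} gives
$$
  \rho(F(p_1,x)+y_1)\le K\big(\|f(p_1,x)-f(p_2,x)\|_s+\|y_1-y_2\|\big).
$$
Since $f$ is Lipschitz near $(\bar p,\bar x)$, assertion (c) follows from \eqref{eq:erbo}.

(c)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(a). Let $t>0$ be small and $g\in t\B_s$. Choose $e$ with $e-g\in\K$
and $\|e\|\le2Kt$. By (d) there is $u$ with $\bar x+u\in\TS(\bar p,-e)$ and
$\|u\|\le Mt$, where $M$ does not depend on $t$ or $g$. Then
$f(\bar p,\bar x+u)-g\in\K$. Fix $t$ so small that, in addition,
$\|f(\bar p,\bar x+u)-\bar f-Au\|_s\le t/2$ whenever $\|u\|\le Mt$. Starting from any
$g_0\in t\B_s$, one can then write successively
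$$
  g_i=\bar f+Au_i-h_i+\tfrac12g_{i+1},\qquad
  \|u_i\|\le Mt,\quad h_i\in\K,\quad g_{i+1}\in t\B_s.
$$
The sequence $(h_i)$ is bounded. Multiplying by $2^{-i-1}$ and summing over $i\ge0$ gives
$g_0/2\in\bar f+A\X-\K$. The choice $g_0=-2y$ proves \eqref{eq:R} with $\delta=t/2$.
\end{proof}

\begin{theorem}[Derivatives of $\Solv$]\label{thm:der}
Suppose that $s>d\theta$ or, more generally, that \eqref{eq:OB} holds. For a regular
problem of class $\Cs^s$, the mapping $\Solv$ is protodifferentiable at
$(\bar p,\bar x)$, and
\begin{align*}
  {\rm D}\Solv(\bar p,\bar x)(q)&=\{v\in\X\ |\
  \rho\big((\bar f+t(Bq+Av))(\Omega)\big)=o(t)\text{ as }t\downarrow0\},\\
  \widehat{\rm D}^*\Solv(\bar p,\bar x)(x^*)&=\{-B^*\mu\ |\ \mu\in\K^+,\
  \langle\mu,\bar f\rangle=0,\ A^*\mu=x^*\}.
\end{align*}
\end{theorem}

\begin{proof}
Put $\Lambda(q,v)=Bq+Av$ and $T={\rm T}(\K;\bar f)$. By \eqref{eq:equiv} and the
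convexity of $\K$, the condition in the first formula means that $\Lambda(q,v)\in T$.
Every vector contingent to $\graph\Solv=f^{-1}(\K)$ satisfies it, because $f$ is
differentiable. Conversely, if it holds, then $\rho(F(\bar p+tq,\bar x+tv))=o(t)$. So
\eqref{eq:erbo} gives $\dist(\bar x+tv,\Solv(\bar p+tq))=o(t)$. This proves the first
formula and protodifferentiability.

Next, $T^+=\{\mu\in\K^+\ |\ \langle\mu,\bar f\rangle=0\}$. If $\mu\in T^+$, then
$\langle\mu,f(p,x)-\bar f\rangle\ge0$ on $\graph\Solv$, so $-\Lambda^*\mu$ is a
Fr\'echet normal. Conversely, a Fr\'echet normal is nonpositive on the contingent cone
$\Lambda^{-1}T$. Since $\K-\bar f\subseteq T$, relation \eqref{eq:RCQ} gives
$A\X-T=\Cs^s$. By Farkas' lemma the normal equals $-\Lambda^*\mu$ for some $\mu\in T^+$.
This proves the second formula.
\end{proof}

The function $\rho$ cannot be replaced in these results by quantities computed one
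scenario at a time.

\begin{example}
Let $\X=\Y=L^2(0,1)$, let $C$ be the positive cone, let $\Omega=[0,1]$, and set
$f(p,x)(\omega)=x+\chi(\omega)(\omega-\cdot\,)^2$. The problem is regular at
$\bar x=\nullv$. One has $\Solv(p)=C$, and hence ${\rm D}\Solv(\bar p,\nullv)(q)=C$.
Each function $\bar f(\omega)$, $\omega\in\Omega$, is positive almost everywhere, so
${\rm T}(C;\bar f(\omega))=\Y$. The outer approximation of \cite[Section 4]{Uder20b},
which is built from these cones, is therefore the whole of $\X$. Moreover, for the
constant function $x=-\epsilon^2$ one has $\dist(x,\Solv(p))=\epsilon^2$, whereas
$\exc(F(p,x),C)\le\epsilon^2\sqrt{2\epsilon}$. Thus \eqref{eq:erbo} is false with the
excess in place of $\rho$.
\end{example}

\section{Loss of solvability at and below the threshold}\label{Sect:4}

The perturbations that can be compensated by some smoother mapping form the cone
$$
  \mathcal F=\K+\bigcup_{\sigma>s}\Cs^\sigma\subseteq\Cs^s.
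$$
The aim is to show that $\mathcal F$ is meagre. The argument is by duality.

A \emph{multiplier} on a nonempty finite set $G\subseteq\Omega$ is a family
$\mu=(y^*_\omega)_{\omega\in G}$ in $C^+$. For $g:\R^m\to\Y$, $\varphi:\R^m\to\R$ and
$\sigma>0$, set
$$
  \langle\mu,g\rangle=\sum_{\omega\in G}\langle y_\omega^*,g(\omega)\rangle,\qquad
  \mu[\varphi]=\sum_{\omega\in G}\varphi(\omega)y_\omega^*,\qquad
  |\mu|_\sigma=\sup_{g\in\B_\sigma}\langle\mu,g\rangle.
$$
For a permutation $\pi$ of $G$ let $\mu^\pi=(y^*_{\pi(\omega)})_{\omega\in G}$, and note
that $\mu^\pi[1]=\mu[1]$. The mean over all permutations is denoted by $\Av$.

\begin{lemma}[Basic inequality]\label{lem:basic}
If $\mathcal F$ is not meagre in $\Cs^s$, then $C$ is generating and there is $K_0$ such
that every multiplier satisfies
\begin{equation}\label{eq:basic}
  \Av|\mu^\pi|_s\le K_0\|\mu[1]\|.
\end{equation}
\end{lemma}

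\begin{proof}
The cone $\mathcal F$ is the union of the sets $\K+n\B_\sigma$, with $n\ge1$ an integer
and $\sigma\in(s,k+1)$ rational. So the closure of one of these sets contains a ball
$g_0+r\B_s$. Multipliers are continuous on $\Cs^s$ and nonnegative on $\K$. Hence
\begin{equation}\label{eq:baire}
  r|\mu|_s\le\langle\mu,g_0\rangle+n|\mu|_\sigma\quad\text{for every multiplier }\mu.
\end{equation}

Suppose that $C$ is not generating. By Lemma \ref{lem:gamma} there are
$u_i^*,v_i^*\in C^+$ with $\|u_i^*\|=1$ and $\|u_i^*+v_i^*\|\to0$. Let $\lambda$ be a
real function on a finite subset of $\Omega$, with positive and negative parts
$\lambda^\pm$. The multipliers $\lambda^+u_i^*+\lambda^-v_i^*$ and
$\lambda^-u_i^*+\lambda^+v_i^*$ differ from $\lambda u_i^*$ and $-\lambda u_i^*$ by
terms tending to zero. Add their inequalities \eqref{eq:baire} and let $i\to\infty$.
This gives
\begin{equation}\label{eq:scalar}
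  r|\lambda|_s\le n|\lambda|_\sigma,
\end{equation}
where the dual norms now refer to real-valued functions. By the Arzel\`a--Ascoli
theorem, the set of real functions $\chi\varphi$ with $\|\varphi\|_\sigma\le1$ has a finite
$r/(2n)$-net for the norm $\|\cdot\|_s$. Since $d>0$, the set $\Omega$ is infinite, so
some $\lambda\ne0$ annihilates this net. Then $|\lambda|_\sigma\le r|\lambda|_s/(2n)$ and
$|\lambda|_s>0$, contrary to \eqref{eq:scalar}.

Thus $C$ is generating, and $d\theta\le m$. Fix an integer $\tau>\max\{\sigma,m\}$.
Proposition \ref{pro:chain} and Remark \ref{rem:rho}(iii) give
$|\mu|_\tau\le c\|\mu[1]\|$. For $h\in\B_\sigma$ and $|z|\le1$ one has
$\|h-h(\cdot-z)\|_s\le c|z|^{\sigma-s}$. Convolution with a fixed mollifier of small
enough support therefore shows that $\B_\sigma\subseteq\frac r{2n}\B_s+c\B_\tau$. Hence
$|\mu|_\sigma\le\frac r{2n}|\mu|_s+c\|\mu[1]\|$, and \eqref{eq:baire} yields
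$$
  \tfrac r2|\mu|_s\le\langle\mu,g_0\rangle+c\|\mu[1]\|.
$$
Apply this inequality to each $\mu^\pi$ and average. Since
$$
  \Av\langle\mu^\pi,g_0\rangle=\Big\langle\mu[1],\frac1{\#G}\sum_{\omega\in G}
  g_0(\omega)\Big\rangle\le\|g_0\|_s\|\mu[1]\|,
$$
inequality \eqref{eq:basic} follows.
\end{proof}

\begin{lemma}[One scale]\label{lem:one}
If \eqref{eq:basic} holds for all multipliers, then there is $K_1$ such that
\begin{equation}\label{eq:one}
  \gamma(\#G)\le K_1\delta^{-s}
\end{equation}
for all $\delta\in(0,1]$ and all nonempty $\delta$-separated sets $G\subseteq\Omega$. In
particular, $s\ge d\theta$.
\end{lemma}

\begin{proof}
Let $\psi$ be a smooth real function supported in $\{|z|\le1/3\}$, with $\psi(0)=1$. For
$y_\omega\in\B$ put $g=\delta^s\sum_{\omega\in G}\psi((\cdot-\omega)/\delta)y_\omega$.
The summands have disjoint supports, so $\sup\|\partial^\beta g\|\le c\delta^{s-|\beta|}$
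for $|\beta|\le k+1$. This implies $\|g\|_s\le c$. Taking the supremum over the vectors
$y_\omega$, one obtains $\delta^s\sum_\omega\|y_\omega^*\|\le c|\mu^\pi|_s$ for every
multiplier $\mu$ on $G$ and every $\pi$. Now \eqref{eq:basic} and \eqref{eq:dual} give
\eqref{eq:one}. By Lemma \ref{lem:gamma}, $N(\delta)^\theta\le K_1\delta^{-s}$, whence
$d\theta\le s$.
\end{proof}

At $s=d\theta$ one scale gives no contradiction, and the contributions of many scales
have to be added. For integer $s$, the top-order derivatives of the test functions
would then add up as well. To prevent this, each new oscillation will be taken in
directions tangent to spheres through the derivatives already present, in the spirit of
Nash's construction \cite{Nash54}. The next lemma shows that positivity makes this
restriction affordable.

\begin{lemma}\label{lem:codim}
Let $C$ be generating, and let $Z\subseteq\Y$ be a closed subspace of codimension at
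most $b$. Then every finite family $(u_i^*)$ in $C^+$ satisfies
$$
  \sum_i\|u_i^*\|\le6\sum_i\|u_i^*|_Z\|+4\gamma(5^b)\Big\|\sum_iu_i^*\Big\|.
$$
\end{lemma}

\begin{proof}
Take a maximal family $(w_l)$ in $\B$ whose images in $\Y/Z$ are $1/2$-separated. By
comparison of volumes, it has at most $5^b$ members. Choose $e$ with
$\|e\|\le2\gamma(5^b)$ and $e-w_l\in C$ for all $l$. By maximality, each $y\in\B$ can be
written as $w_l+z+v$, with $z\in Z$ and $\|v\|<1/2$. In particular $\|z\|\le3$. For
$u^*\in C^+$ this gives
$$
  \langle u^*,y\rangle\le\langle u^*,e\rangle+3\|u^*|_Z\|+\tfrac12\|u^*\|.
$$
Thus $\|u^*\|\le2\langle u^*,e\rangle+6\|u^*|_Z\|$. It remains to sum over the family.
\end{proof}

Recall that $\Y$ is \emph{uniformly smooth} if
$$
  \eta(t)=\sup\{\|z+y\|+\|z-y\|-2\ |\ \|z\|=1,\ \|y\|\le t\}
$$
is $o(t)$ as $t\downarrow0$. The \emph{superreflexive} spaces are those with an
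equivalent uniformly smooth norm. They include Hilbert spaces and $L^r$ for $1<r<\infty$.

For every $z\in\Y$ there is $z^*\in\Y^*$ such that
\begin{equation}\label{eq:tangent}
  \|z+y\|\le R(1+\eta(t))\quad\text{if }R\ge\max\{1,\|z\|\},\ y\in\ker z^*,\ \|y\|\le t.
\end{equation}
Indeed, write $z=\|z\|z_0$ with $\|z_0\|=1$, and let $z^*$ be a unit functional with
$\langle z^*,z_0\rangle=1$. Both numbers $\|z_0\pm y/R\|$ are at least $1$, so both are
at most $1+\eta(t)$. Finally, $(z+y)/R$ is a convex combination of $\pm z_0+y/R$.

For the next lemma assume that $[0,1]^m\subseteq\Omega$, so that $d=m$. Let $\Q_j$ be the
partition of $[0,1)^d$ into dyadic cubes of side $2^{-j}$. Fix a smooth function
$\phi\ge0$ with compact support in $(0,1)^d$, such that
$$
  |\partial^\beta\phi|\le1\ \text{ for }|\beta|\le k+1,\qquad
  \phi\ge c_0>0\ \text{ on }[1/4,3/4]^d.
$$
For $Q=a+2^{-j}[0,1)^d\in\Q_j$ put $\phi_Q(\omega)=\phi(2^j(\omega-a))$, and define
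$$
  \Phi_j=\sum_{Q\in\Q_j}\phi_Q,\qquad
  V_j(\mu)=2^{-js}\sum_{Q\in\Q_j}\|\mu[\phi_Q]\|.
$$
Notice that $0\le\Phi_j\le1$.

\begin{lemma}[Many scales]\label{lem:many}
Suppose that:

(i) $[0,1]^m\subseteq\Omega$;

(ii) $\gamma(2^{jd})\le K_12^{js}$ for all $j\ge0$;

(iii) either $s\notin\N$ or $\Y$ is uniformly smooth.

\noindent Then there is $K_2$ with the following property. For every integer $M\ge1$
there is a nonempty finite set $I\subset\N$ such that
\begin{equation}\label{eq:many}
  \frac M{\#I}\sum_{j\in I}V_j(\mu)\le K_2(|\mu|_s+1)
\end{equation}
for all multipliers $\mu$ with $\|\mu[1]\|\le1$.
\end{lemma}

\begin{proof}
\emph{Case $s\notin\N$.} Take $I=\{1,\dots,M\}$. For arbitrary $y_Q\in\B$ put
$$
  g=\sum_{j\in I}2^{-js}\sum_{Q\in\Q_j}\phi_Qy_Q.
$$
For $|\beta|\le k+1$, the derivative $\partial^\beta$ of the $j$-th term is bounded by
$2^{-j(s-|\beta|)}$. These bounds are summable if $|\beta|\le k$. Since $0<\alpha<1$, for
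$|\beta|=k$ they also give
$$
  \|\partial^\beta g(\omega)-\partial^\beta g(\omega')\|\le
  \sum_{j\ge1}\min\{2^{1-j\alpha},\ d\,2^{j(1-\alpha)}|\omega-\omega'|\}
  \le c|\omega-\omega'|^\alpha.
$$
So $\|g\|_s\le c$, independently of $M$. Taking the supremum of $\langle\mu,g\rangle$
over the vectors $y_Q$ yields $\sum_{j\in I}V_j(\mu)\le c|\mu|_s$.

\emph{Case $s=k\in\N$, with $\Y$ uniformly smooth.} Choose an integer $n\ge M$ so large
that $t=M/n$ satisfies $\eta(t)\le1/n$. Then choose an integer $L\ge1$ with
$d2^{-L}\le1/n$. Set $j_l=2lL$ and $I=\{j_1,\dots,j_n\}$. These choices do not depend on
$\mu$. Given $\mu$, define $g_0=\nullv$ and
$$
  g_l=g_{l-1}+t\,2^{-kj_l}\sum_{Q\in\Q_{j_l}}\phi_Qy_Q,\qquad l=1,\dots,n,
$$
where the vectors $y_Q\in\B$ are selected as follows.

The derivatives of order $k+1$ of $g_{l-1}$ are bounded by
$\sum_{1\le i<l}2^{j_i}\le2^{j_l-2L+1}$. For $Q'\in\Q_{j_l-L}$ and $|\beta|=k$, let
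$z_{Q',\beta}$ be the value of $\partial^\beta g_{l-1}$ at the centre of $Q'$. Then
\begin{equation}\label{eq:osc}
  \|\partial^\beta g_{l-1}(\omega)-z_{Q',\beta}\|\le d2^{-L}\le1/n,
  \quad\forall\omega\in Q'.
\end{equation}
Let $z^*_{Q',\beta}$ be associated with $z_{Q',\beta}$ as in \eqref{eq:tangent}, and put
$Z_{Q'}=\bigcap_{|\beta|=k}\ker z^*_{Q',\beta}$. The codimension of $Z_{Q'}$ is at most the
number $b$ of multi-indices of length $k$. For each $Q\in\Q_{j_l}$ contained in $Q'$,
select $y_Q\in Z_{Q'}\cap\B$ with
\begin{equation}\label{eq:norming}
  \langle\mu[\phi_Q],y_Q\rangle\ge\tfrac12\big\|\mu[\phi_Q]|_{Z_{Q'}}\big\|.
\end{equation}

To estimate $\|g_n\|_s$, let
$R_l=\max\{1,\max_{|\beta|=k}\sup\|\partial^\beta g_l\|\}$. For $\omega\in Q'$ and
$|\beta|=k$, the vector $\partial^\beta(g_l-g_{l-1})(\omega)$ belongs to $Z_{Q'}$ and has
norm at most $t$. Hence \eqref{eq:tangent} and \eqref{eq:osc} give
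$$
  R_l\le R_{l-1}(1+\eta(t))+1/n\le R_{l-1}(1+2/n).
$$
Thus $R_n\le(1+2/n)^n<8$. The derivatives of $g_n$ of order less than $k$ are bounded by
$\sum_l2^{-j_l}\le1$. So $\|g_n\|_s\le8$.

By (ii), $C$ is generating. Apply Lemma \ref{lem:codim}, for each $l$ and $Q'$, to the
family $(\mu[\phi_Q])_{Q\subseteq Q'}$ and the subspace $Z_{Q'}$. Together with
\eqref{eq:norming}, this gives
$$
  t\sum_{l=1}^nV_{j_l}(\mu)\le12\langle\mu,g_n\rangle+4\gamma(5^b)\,t\sum_{l=1}^n
  2^{-kj_l}\sum_{Q'\in\Q_{j_l-L}}\|\mu[\mathbf 1_{Q'}\Phi_{j_l}]\|.
$$
For fixed $l$, the functionals $\mu[\mathbf 1_{Q'}\Phi_{j_l}]$ and $\mu[1-\Phi_{j_l}]$
belong to $C^+$ and add up to $\mu[1]$. There are at most $2^{(j_l-L+1)d}$ of them. By
\eqref{eq:dual} and (ii), the inner sum is therefore at most $K_12^{(j_l-L+1)k}$. Since
$tn=M$ and $M2^{-Lk}\le n2^{-L}\le1$, it follows that
$$
  \frac Mn\sum_{l=1}^nV_{j_l}(\mu)\le96|\mu|_s+4\gamma(5^b)K_12^k.
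$$
The constants do not depend on $M$, so \eqref{eq:many} is proved.
\end{proof}

\begin{theorem}[Generic loss of solvability]\label{thm:loss}
Suppose that one of the following conditions holds:

(i) $s<d\theta$;

(ii) $s=d\theta$, $\inte\Omega\ne\varnothing$, and either $s\notin\N$ or $\Y$ is
superreflexive.

\noindent Then there is a dense $G_\delta$ set $\mathcal G\subseteq\Cs^s$ such that
$$
  (h+tg)(\Omega)\not\subseteq C,\qquad\forall g\in\mathcal G,\quad\forall t\ne0,\quad
  \forall h\in\bigcup_{\sigma>s}\Cs^\sigma.
$$
Consequently, for any space $\X$, any $\sigma>s$ and any mapping $f_0:\X\to\Cs^\sigma$,
the inclusion $(f_0(x)+tg)(\Omega)\subseteq C$ has no solution if $g\in\mathcal G$ and
$t\ne0$.
\end{theorem}

\begin{proof}
It suffices to show that $\mathcal F$ is meagre. Then $\mathcal G$ can be any dense
$G_\delta$ set disjoint from $\mathcal F\cup(-\mathcal F)$. Suppose that $\mathcal F$ is
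not meagre. Under (i), this contradicts Lemmas \ref{lem:basic} and \ref{lem:one}.

Assume (ii). Neither $\theta$ nor the category of $\mathcal F$ is affected by renorming
$\Y$, or by translating and dilating the variable $\omega$. So one may suppose that
$[0,1]^m\subseteq\Omega$ and, if $s\in\N$, that $\Y$ is uniformly smooth. Lemma
\ref{lem:basic} gives \eqref{eq:basic}. Let $G_j$ be the set of centres of the cubes in
$\Q_j$. It is $2^{-j}$-separated and has $2^{jd}$ points. Thus \eqref{eq:power},
\eqref{eq:one} and $s=d\theta$ give
\begin{equation}\label{eq:twosided}
  2^{js}\le\gamma(2^{jd})\le K_12^{js},\quad\forall j\ge0.
\end{equation}

Fix $M\ge1$, take $I$ from Lemma \ref{lem:many}, and let $J=\max I$. By \eqref{eq:dual}
and \eqref{eq:twosided}, there is a multiplier $\mu=(y_\omega^*)$ on $G_J$ with
$$
  \|\mu[1]\|\le1,\qquad\sum_{\omega\in G_J}\|y_\omega^*\|\ge2^{Js-1}.
$$
Although $\mu$ was chosen to be large at the finest scale only, on average its
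rearrangements are large at every coarser scale. Indeed, let $j\le J$. Each $Q\in\Q_j$
contains $2^{(J-j)d}$ points of $G_J$. So \eqref{eq:dual} and \eqref{eq:twosided} give
$$
  \sum_{\omega\in G_J}\phi_Q(\omega)\|y^*_{\pi(\omega)}\|\le
  K_12^{(J-j)s}\|\mu^\pi[\phi_Q]\|.
$$
Summing over $Q$ and averaging over $\pi$, one finds
$$
  \Big(\frac1{\#G_J}\sum_{\omega\in G_J}\Phi_j(\omega)\Big)
  \sum_{\omega\in G_J}\|y_\omega^*\|\le K_12^{Js}\Av V_j(\mu^\pi).
$$
In each $Q\in\Q_j$, at least a fraction $2^{-d}$ of the points of $G_J$ lie in the closed
concentric cube of half the side, where $\phi_Q\ge c_0$. Therefore
$$
  \Av V_j(\mu^\pi)\ge a:=c_02^{-d-1}/K_1,\quad\forall j\le J.
$$
Now apply \eqref{eq:many} to each $\mu^\pi$, average, and use \eqref{eq:basic}. The result
is $aM\le K_2(K_0+1)$. Since $a$, $K_0$ and $K_2$ do not depend on $M$, this is false for
large $M$.
\end{proof}

\begin{remark}
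(i) Under the hypotheses of Theorem \ref{thm:loss}, take any problem of class
$\Cs^\sigma$, $\sigma>s$, with $\Pb=\R$ and $\bar p=0$. Add to its data the term
$\exp(-1/p^2)g$, with $g\in\mathcal G$, understood as zero at $p=0$. This term does not
depend on $x$, and all its derivatives vanish at $p=0$. Yet the new problem has no
solution for $p\ne0$. So no condition on the partial derivatives in $x$, or on the
derivatives at the reference point, can both hold for the original problem and ensure
local solvability throughout the class $\Cs^s$.

(ii) Some restriction on $f_0$ is unavoidable in Theorem \ref{thm:loss}. If $\X=\Cs^s$
and $f_0(x)=x$, the decision itself depends on $\omega$ and can cancel any perturbation.
\end{remark}

The failure also occurs when the parameter is merely a constant right-hand side.

\begin{example}\label{ex:rhs}
Under the hypotheses of Theorem \ref{thm:loss}, take $g\in\mathcal G$,
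$\omega_0\in\Omega$ and $y^*\in C^+\setminus\{\nullv\}$. With $\Pb=\X=\Y$, set
$$
  f(p,x)=x-p+\langle y^*,x\rangle^2\,(g-g(\omega_0)).
$$
At $(\nullv,\nullv)$ one has $Au=u$, so the problem is regular. If $x\in\Solv(p)$, then
Theorem \ref{thm:loss}, applied with a constant $h$, forces $\langle y^*,x\rangle=0$. The
scenario $\omega_0$ gives $x-p\in C$, and hence $\langle y^*,p\rangle\le0$. Thus
$\Solv(p)=\varnothing$ on the whole half-space $\{\langle y^*,p\rangle>0\}$.
\end{example}

Say that \emph{the implicit multifunction theorem holds in the class $\Cs^s$} if $\Solv$
is Aubin continuous at the reference point for every regular problem of that class.

\begin{corollary}[The exact threshold]\label{cor:main}
Let $\Omega\subset\R^d$ be compact with nonempty interior, and let $s>0$.

(t) If $\Y$ is superreflexive or $s\notin\N$, the implicit multifunction theorem holds in
the class $\Cs^s$ if and only if $s>d\,\theta(C)$.

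(tt) If $\Y$ is a Hilbert space and $\inte C=\varnothing$, it holds if and only if $C$ is
generating and $s>d/2$.

(ttt) For the positive cone of an infinite-dimensional space $L^r$, it holds if and only
if $s>d/r$ when $1<r<\infty$, and if and only if $s\ge d$ when $r=1$.
\end{corollary}

\begin{proof}
Assertion (t) follows from Theorem \ref{thm:ift} and Example \ref{ex:rhs}. Together with
Lemma \ref{lem:gamma}(tt) and Proposition \ref{pro:values}, it gives (tt), and (ttt) for
$r>1$. For $r=1$ one has $\theta=1$. Example \ref{ex:rhs} then covers $s<d$, while
Proposition \ref{pro:chain} and Theorem \ref{thm:ift} cover $s\ge d$.
\end{proof}

The case $r=1$, $s=d$ shows that the requirement ``$s\notin\N$ or $\Y$ is
superreflexive'' cannot be dropped from Theorem \ref{thm:loss}(ii).

\section{Conclusions}\label{Sect:5}

For robust constraints with smooth data, the assumption $\inte C\ne\varnothing$ can be
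replaced by the inequality $s>d\,\theta(C)$. The interior assumption makes this
inequality automatic, because it forces $\theta(C)=0$. When the inequality is reversed,
the obstruction is generic infeasibility, which no choice of merit function or of
generalized derivative can remove. Three matters are not settled here.

\begin{itemize}
\item[1.] The critical value $s=d\,\theta(C)$ is not decided in general when $\Omega$ has
empty interior, or when $s$ is an integer smaller than $d$ and $\Y$ is not superreflexive.

\item[2.] The results of Section \ref{Sect:3} concern mappings $F$ generated by
differentiable scenarios. They do not include all the nonsmooth mappings treated in
\cite{Uder20b} for cones with nonempty interior.

\item[3.] Uncertainty sets of infinite dimension lie outside the present framework.
\end{itemize}

\end{document}
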